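# The breakdown point of the metric Oja depth and the geometry of the data space

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric Oja depth is a tool for estimating the most central object of a sample in a metric space. Its definition contains the constant 4, the smallest value for which the depth is real-valued in every metric space. This value is shown to be also the exact threshold for robustness. When 4 is replaced by $\lambda\ge4$, the asymptotic breakdown point of the deepest object is at least $1/2-2/\lambda$ in every unbounded metric space, with equality whenever the space contains a hyperbolic plane. For the original depth, two outliers suffice for positive definite matrices of order at least two under the affine invariant metric, unless all observations are proportional. In contrast, the asymptotic breakdown point is $1/2$ in Hilbert spaces and positive for correlation matrices. In a normed space, it is positive if and only if the space is $P(3)$-convex.

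## 1. Introduction

### 1.1. Background

Depth functions turn location estimation for object data into an optimization problem, whose solution is expected to resist outliers. The standard measure of this resistance is the *breakdown point*, the smallest fraction of corrupted observations that can carry the estimate arbitrarily far [3].

The spatial median has breakdown point $\lceil n/2\rceil/n$ [8], and the same lower bound holds for medians on manifolds [4] and in general metric spaces [10]. Breakdown bounds are also available for the metric half-space depth [2], its anchored version [9] and the horospherical depth [6], and the metric spatial depth has a bounded influence function [13]. The classical Oja median [12] is fragile: in the plane, two added points break it down [11].

Zamanifarizhandi and Virta [14] introduced the metric Oja depth for robust location estimation and found it stable in experiments with contaminated data. They give no theoretical result on its robustness, and we know of none elsewhere. We therefore ask: *in which metric spaces is the deepest object robust, and what role does the constant 4 in the definition play in this?*

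### 1.2. Our contributions

(i) We replace the constant 4 with a parameter $\lambda\ge4$ and show that the worst asymptotic breakdown point over all unbounded metric spaces is exactly $1/2-2/\lambda$.

(ii) For the original depth, we find the exact finite-sample breakdown point in Hilbert spaces and, for non-degenerate samples, in hyperbolic spaces and for positive definite matrices.

(iii) We give a geometric condition that makes the original depth robust, and show that among normed spaces it is also necessary.

| Unbounded data space | Breakdown point for $\lambda=4$ |
|---|---|
| Subset of a Hilbert space | $\lceil n/2\rceil/n$ |
| Correlation matrices, affine invariant metric | at least an absolute constant |
| $L_2$-Wasserstein space over $\mathbb R^p$ | at least an absolute constant |
| $P(3)$-convex normed space | bounded away from zero |
| Any other normed space | at most $3/n$ |
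| Hyperbolic space, observations not all equal | $2/n$ |
| Positive definite matrices, affine invariant metric, observations not all proportional | $2/n$ |

*Table 1: Summary of the results for the original depth, for sample size $n\ge5$.*

### 1.3. Contents

Section 2 recalls the definitions, Section 3 states the results and Section 4 lists open questions. All proofs are in the Appendix.

## 2. Review of the metric Oja depth and the breakdown point

Let $(\mathcal X,d)$ be an unbounded metric space. For $y,y'\ne x$, the quantity

$$A_x(y,y'):=\frac{d^2(x,y)+d^2(x,y')-d^2(y,y')}{2d(x,y)d(x,y')}\in[-1,1]$$

plays the role of the cosine of the angle at $x$ [13, 14]. Define

$$q(a_1,a_2,a_3):=2(1+a_1a_2a_3)+(1-a_1^2)+(1-a_2^2)+(1-a_3^2),\tag{1}$$

and let $q_x(y_1,y_2,y_3)$ be the value of $q$ at the three cosines $A_x(y_i,y_j)$, $i<j$. Then $q_x-4$ is the determinant of the $3\times3$ matrix of cosines. On $[-1,1]^3$ we have $0\le q\le5$, and $q$ vanishes exactly when all $a_i=\pm1$ and $a_1a_2a_3=-1$.

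Let $B_3$ be the matrix with elements $\{d^2(x,y_i)+d^2(x,y_j)-d^2(y_i,y_j)\}/2$. For $\lambda\ge4$, set

$$h_\lambda(x;y_1,y_2,y_3):=\Big\{\det B_3+\lambda\prod_{i}d^2(x,y_i)\Big\}^{1/2}=\{\lambda-4+q_x(y_1,y_2,y_3)\}^{1/2}\prod_{i}d(x,y_i).\tag{2}$$

This is zero if $x$ is one of the $y_i$. The depth of $x$ with respect to a sample $X_1,\dots,X_n$ is $\{1+F(x)/\binom n3\}^{-1}$, where

$$F(x):=\sum_{i<j<k}h_\lambda(x;X_i,X_j,X_k).$$

The choice $\lambda=4$ gives the sample metric Oja depth $D_{O3,n}$ of [14]. As in that paper, we consider both the out-of-sample estimator, which maximizes the depth over $\mathcal X$, and the in-sample estimator, which maximizes it over the observations.

Fix a sample and contaminate it by replacing $m$ observations with arbitrary objects, called outliers. We say that $m$ outliers cause *breakdown* if, for every bounded set $U$, some contaminated sample admits an object outside $U$ that is at least as deep as every object in $U$. When maximizers exist, this means that the maximizers of all contaminated samples form an unbounded set. *In-sample breakdown* means that the in-sample maximizers form an unbounded set. The smallest such fractions $m/n$ are denoted by $\varepsilon_n$ and $\varepsilon_n^{\rm in}$, respectively.

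Throughout, $\rho$ is the diameter of the original sample, and $\mathcal P_p$ is the space of $p\times p$ positive definite matrices, $p\ge2$, with the affine invariant metric $d(X,Y)=\|\mathrm{Log}(X^{-1/2}YX^{-1/2})\|_F$.

## 3. Breakdown of the deepest object

### 3.1. The worst case over metric spaces

The critical number of outliers turns out to be

$$m_\lambda:=2+(n-2)\Big(\frac12-\frac2\lambda\Big).$$

**Theorem 1.** *Let $\lambda\ge4$, $n\ge2+\lambda/2$ and $m<m_\lambda$. After any replacement of $m$ observations, every object $x$ that is at least as deep as a retained observation $o$ satisfies*

$$d(o,x)\le C_\lambda\frac{n\rho}{m_\lambda-m},$$

*where $C_\lambda$ depends only on $\lambda$. In particular, $\varepsilon_n,\varepsilon_n^{\rm in}\ge m_\lambda/n$.*

The bound also covers any numerical optimizer whose output is at least as deep as the in-sample estimate. The next result shows that the threshold is sharp.

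**Theorem 2.** *Let $\lambda\ge4$ and $n\ge2+\lambda/2$. Assume that $\mathcal X$ contains an isometric copy of a hyperbolic plane of some constant negative curvature. Then, for every sample,*

$$n\varepsilon_n\le\lfloor m_\lambda\rfloor+1,\qquad n\varepsilon_n^{\rm in}\le\lfloor m_\lambda\rfloor+2.$$

*Hence both breakdown points converge to $1/2-2/\lambda$ as $n\to\infty$.*

The assumption holds for $\mathcal P_p$. Intuitively, distant points of a hyperbolic plane resemble the leaves of a star. At the center of the star all cosines equal $-1$, so $q=0$. For $\lambda=4$ the square root in (2) has infinite slope there, and a single triple of outliers can outweigh the rest of the sample. Any $\lambda>4$ makes the slope finite at no computational cost. For example, $\lambda=12$ guarantees the asymptotic breakdown point $1/3$ in every space.

For $\lambda=4$, Theorems 1 and 2 leave open whether two or three outliers are needed. A different mechanism settles this in the main examples.

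**Theorem 3.** *Let $\lambda=4$ and $n\ge5$. Assume that either*

*(a) $\mathcal X$ is a complete simply connected Riemannian manifold of finite dimension at least two, with sectional curvatures bounded above by a negative constant, and the observations are not all equal; or*

*(b) $\mathcal X=\mathcal P_p$ and the observations are not all proportional.*

*Then $\varepsilon_n=2/n$ and $\varepsilon_n^{\rm in}=3/n$.*

### 3.2. Hilbert spaces

Theorem 3 resembles the result of [11] for the classical Oja median. In Euclidean spaces, however, the metric version behaves like the spatial median.

**Theorem 4.** *Let $\mathcal X$ be an unbounded subset of a real Hilbert space, $\lambda\ge4$ and $n\ge4$. Then $\varepsilon_n=\varepsilon_n^{\rm in}=\lceil n/2\rceil/n$ for every sample. Moreover, after any replacement of $m<n/2$ observations, every object $x$ that is at least as deep as a retained observation $o$ satisfies $d(o,x)\le226\,n\rho/(n-2m)$.*

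This covers univariate distributions with the $L_2$-Wasserstein metric and positive definite matrices with the log-Euclidean metric. Thus, for the same non-proportional covariance matrices, the choice between two standard metrics moves the breakdown point of $D_{O3,n}$ from $\lceil n/2\rceil/n$ to $2/n$.

### 3.3. A geometric criterion for the original depth

To measure how close distant triples come to the zeros of $q$, define $\kappa\in[0,2]$ by

$$\kappa^2:=\lim_{R\to\infty}\ \inf\{q_o(y_1,y_2,y_3):\ y_i\in\mathcal X,\ d(o,y_i)\ge R\}.$$

By Lemma A.1 below, $\kappa$ does not depend on $o$, which may even belong to a larger metric space. The bound $\kappa\le2$ follows by taking $y_1=y_2=y_3$.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for $\lambda=4$ and every sample of size $n\ge4$ in any unbounded metric space, $\varepsilon_n,\varepsilon_n^{\rm in}\ge c_0\kappa^2$.*

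**Corollary 6.** *For $\lambda=4$ and $n\ge4$, both breakdown points are at least $2c_0$ if $\mathcal X$ is*

*(i) an unbounded subset of $\mathcal P_p$ on which the largest eigenvalue is bounded, such as the set of correlation matrices; or*

*(ii) the $L_2$-Wasserstein space over $\mathbb R^p$.*

The experiments in [14] use correlation matrices, spheres and univariate histograms. Spheres are bounded, and the other two cases fall under Corollary 6 and Theorem 4. The failure in Theorem 3 therefore occurs in none of these spaces.

A normed space is *$P(3)$-convex* [7] if there is $\eta>0$ such that, among any three unit vectors, some two are at distance at most $2-\eta$. Uniformly convex spaces, such as $L_r$ with $1<r<\infty$, have this property. The $\ell_1$- and $\ell_\infty$-norms in dimension at least two do not.

**Theorem 7.** *Let $\mathcal X\ne\{0\}$ be a real normed space, $\lambda=4$ and $n\ge4$. If $\mathcal X$ is $P(3)$-convex, then $\kappa>0$, so both breakdown points are bounded away from zero uniformly in $n$ and the sample. Otherwise, $\varepsilon_n\le3/n$ and $\varepsilon_n^{\rm in}\le4/n$ for every sample.*

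## 4. Conclusions

When the geometry of the data space is not known to be favorable, our results support taking $\lambda>4$. The following questions remain open.

(a) The constant $c_0$ is not optimized. We do not know the exact breakdown points in Corollary 6.

(b) The outliers in our constructions are extremely remote. The bias caused by outliers at moderate distances deserves separate study.

(c) We have shown that $\kappa>0$ is necessary for robustness only among normed spaces. A characterization covering all metric spaces would be of interest.

## Appendix. Proofs

### A.1. Conventions and auxiliary results

The retained observations are $X_1,\dots,X_g$ and the outliers are $Y_1,\dots,Y_m$. We write $F=F_0+F_1+F_2+F_3$, where $F_k$ collects the triples with exactly $k$ outliers. The letters $c,C$ denote positive absolute constants that may change between lines, and $e_k$ is the $k$th elementary symmetric polynomial. We put $\delta:=\lambda-4$ and, when $\delta>0$, $\Lambda:=(\lambda+4)/(\lambda-4)$. Then

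$$n-m-\Lambda(m-2)=(1+\Lambda)(m_\lambda-m).\tag{3}$$

*Lower bounds.* Here $g=n-m$, $o$ is a retained observation, and

$$t:=d(o,x),\qquad r_j:=d(o,Y_j),\qquad s_j:=d(x,Y_j),\qquad S_1:=\sum_jr_j.$$

As for the spatial median [8], it suffices to show that $F(x)>F(o)$ once $t$ exceeds a bound independent of the outliers. This excludes both kinds of breakdown.

*Upper bounds.* Given a bounded set $U$, we construct $m$ outliers and an object $z$ with $F(z)<\inf_UF$. Appending $z$ to the sample leaves $F(z)$ unchanged and does not decrease $F$ elsewhere. All our constructions work both with $g=n-m$ and with $g=n-m-1$. They therefore also show that $m+1$ outliers cause in-sample breakdown.

**Lemma A.1.** *Suppose that the corresponding sides of two triangles differ by at most $\eta$, and that the sides at a chosen vertex are at least $\ell>0$ in both. Then the cosines at that vertex differ by at most $6\eta/\ell$. Moreover, $q$ is $4$-Lipschitz in each argument on $[-1,1]^3$.*

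*Proof.* The triples $(r,r',D)$ satisfying the triangle inequalities and $r,r'\ge\ell$ form a convex set. On it, $a=(r^2+r'^2-D^2)/(2rr')$ has partial derivatives $1/r'-a/r$, $1/r-a/r'$ and $-D/(rr')$, each at most $2/\ell$ in absolute value. Finally, $\partial q/\partial a_1=2a_2a_3-2a_1$. ∎

**Lemma A.2.** *If $\lambda>4$, then*

$$h_\lambda(o;Y_1,Y_2,Y_3)-h_\lambda(x;Y_1,Y_2,Y_3)\le\Lambda\sqrt\delta\,\Big\{\prod_{i=1}^3(s_i+t)-\prod_{i=1}^3s_i\Big\}.$$

*Proof.* Assume $t>0$. For $u\in[0,1]$, put $\ell_i(u)=(1-u)s_i+ur_i$. Define $B_3(u)$, the cosine matrix $A(u)$ and $h(u)$ by using $\ell_i(u)$ in place of $d(x,Y_i)$, keeping the distances $d(Y_i,Y_j)$ fixed. The triangle inequalities are preserved, so for $0<u<1$ the elements of $A(u)$ lie in $[-1,1]$. Hence $h\ge\sqrt\delta\,\Pi>0$, where $\Pi=\ell_1\ell_2\ell_3$.

The $(i,j)$-element of $B_3$ has derivative $\ell_i\dot\ell_i+\ell_j\dot\ell_j$. Its cofactor is $\Pi^2M_{ij}/(\ell_i\ell_j)$, where $M_{ij}$ is the corresponding cofactor of $A$. Jacobi's formula gives

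$$\frac{d}{du}h^2=2\Pi^2\sum_i\frac1{\ell_i}\Big(\lambda\dot\ell_i+\sum_jM_{ij}\dot\ell_j\Big).$$

The inner sum is the determinant of $A$ with its $i$th row replaced by $(\dot\ell_1,\dot\ell_2,\dot\ell_3)$, and $|\dot\ell_j|\le t$. A $3\times3$ determinant with elements in $[-1,1]$ is at most $4$ in absolute value. Indeed, the extreme values occur at sign matrices, whose determinants are multiples of $4$ and at most $6$ in absolute value. Therefore

$$|\dot h|\le\frac{\lambda+4}{\sqrt\delta}\,t\,e_2(\ell_1,\ell_2,\ell_3)\le\Lambda\sqrt\delta\,\frac d{du}\prod_i(s_i+ut).$$

Integrating over $u$ proves the claim. ∎

**Lemma A.3.** *Let $\lambda=4$, $n\ge4$ and $m<n/2$. If $t>C\rho$ for a sufficiently large $C$, then*

$$(F_0+F_1)(x)-(F_0+F_1)(o)\ge c(n^3t^3+n^2t^2S_1).$$

*Proof.* We have $g\ge3$ and $g>n/2$. If $r_j\ge2t$, then $s_j\ge r_j/2\ge t$. Since $q(1,a,a)=4$, we have $q_x(o,o,o)=q_x(o,o,Y_j)=4$. By Lemma A.1, $q_x\ge1$ for any three retained observations, and for any two of them together with such a $Y_j$. Hence

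$$(F_0+F_1)(x)\ge c\Big(n^3t^3+n^2t^2\sum_{r_j\ge2t}r_j\Big).$$

The omitted $r_j$ sum to at most $2nt$, so the last sum can be replaced by $S_1$ after decreasing $c$. Finally, $(F_0+F_1)(o)\le\sqrt5(n^3\rho^3+n^2\rho^2S_1)$, which is absorbed when $t>C\rho$. ∎

### A.2. Proof of Theorem 1

The condition on $n$ is equivalent to $m_\lambda\le n/2$. Thus $g\ge m+1$ and $g\ge3$. If $\lambda=4$, then $m\le1$ and $F=F_0+F_1$, so Lemma A.3 gives the claim.

Let $\lambda>4$ and $t>\rho$. Write $s=(s_1,\dots,s_m)$ and $s+t=(s_1+t,\dots,s_m+t)$, and put

$$G:=\binom g3t^3+\binom g2t^2e_1(s)+gt\,e_2(s)\ \ge\ c\{n^3t^3+n^2t^2e_1(s)+nt\,e_2(s)\}.$$

By (2), $d(x,X_i)\ge t-\rho$ and $r_j\le s_j+t$,

$$(F_0+F_1+F_2)(x)\ge\sqrt\delta\,(1-\rho/t)^3G,$$

$$(F_0+F_1+F_2)(o)\le\sqrt{\lambda+1}\,\{n^3\rho^3+n^2\rho^2e_1(s+t)+n\rho\,e_2(s+t)\}\le C_\lambda(\rho/t)G.$$

If $m\le2$, then $F_3=0$. If $m\ge3$, a termwise comparison using $m\le g-1$ gives

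$$e_3(s+t)-e_3(s)=\binom m3t^3+\binom{m-1}2t^2e_1(s)+(m-2)t\,e_2(s)\le\frac{m-2}gG.$$

Summing Lemma A.2 over the triples of outliers, we obtain in both cases

$$F(x)-F(o)\ge\Big\{\sqrt\delta\,\frac{g-\Lambda(m-2)_+}{g}-C_\lambda\frac\rho t\Big\}G.$$

The numerator is at least $m_\lambda-m$, by (3) if $m\ge2$ and trivially otherwise. The claim follows. ∎

### A.3. Proof of Theorem 2

Let $m=\lfloor m_\lambda\rfloor+1$, so that $3\le m\le n-1$. Fix a bounded set $U$ and a point $w$ of the hyperbolic plane. We let $t\to\infty$ and put $L=t^2$ and $\tau=t/L$. Then $1/t=\tau$ and $1/L=\tau^2$. Implied constants may depend on everything except $t$.

Choose $z$ in the plane with $d(w,z)=t$. Choose $Y_1,\dots,Y_m$ in the plane at distance $L$ from $z$, so that the directions from $z$ to $w,Y_1,\dots,Y_m$ are equally spaced. In curvature $-1$, the side $D$ opposite to an angle $\alpha$ with legs $u,v$ satisfies

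$$\cosh D\ge(1-\cos\alpha)\sinh u\sinh v,\tag{4}$$

by the law of cosines. After rescaling, this gives $d(Y_j,Y_k)=2L+O(1)$ for $j\ne k$, and $d(w,Y_j)=L+t+O(1)$.

By Lemma A.1, uniformly in $x\in U$,

$$A_x(Y_j,Y_k)=1-\frac2{(1+\tau)^2}+O(\tau^2)=-1+4\tau+O(\tau^2).$$

All partial derivatives of $q$ at $(-1,-1,-1)$ equal $4$. Hence

$$F(x)\ge F_3(x)=\binom m3L^3\{1+3\tau+O(\tau^2)\}\{\delta+48\tau+O(\tau^2)\}^{1/2}.$$

At $z$, we have $A_z(Y_j,Y_k)=-1+O(\tau^2)$ and $A_z(X_i,Y_j)=-1+O(\tau)$. Hence

$$F(z)=\binom m3L^3\{\delta+O(\tau^2)\}^{1/2}+g\binom m2L^3\tau\{\delta+O(\tau)\}^{1/2}+O(L^3\tau^2).$$

If $\delta=0$, then $\inf_UF\ge L^3\sqrt\tau$ for large $t$, whereas $F(z)=O(L^3\tau)$. If $\delta>0$, we expand the square roots and use $3+24/\delta=3\Lambda$ to get

$$\inf_UF-F(z)\ge L^3\tau\sqrt\delta\binom m2\{\Lambda(m-2)-g+O(\tau)\}.$$

By (3), $\Lambda(m-2)>n-m\ge g$. In both cases $F(z)<\inf_UF$ for large $t$. The limit statement follows with Theorem 1. ∎

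### A.4. Proof of Theorem 3

*Lower bounds.* Theorem 1 shows that one outlier does not suffice. Suppose $m=2$ and $x$ is one of the outliers. Then $F_3=0$ and $F_2(o)\le\sqrt5\,n\rho r_1r_2\le\sqrt5\,n\rho tS_1$. Lemma A.3 gives $F(x)>F(o)$ for $t>C\rho$, so $\varepsilon_n^{\rm in}\ge3/n$.

For the upper bounds, we use the following facts on Hadamard manifolds, which include the spaces in (a) and (b); see [1, Chapters II.8 and II.10]. A unit-speed ray $\gamma$ has a Busemann function $b(x)=\lim_{u\to\infty}\{d(x,\gamma(u))-u\}$. Each point $x$ starts a unique unit-speed ray $(x_u)_{u\ge0}$ staying at bounded distance from $\gamma$, and the Busemann function of this ray is $b-b(x)$. If $y_k$ converges to the endpoint of $\gamma$ at infinity, then $d(\cdot,y_k)-d(\gamma(0),y_k)\to b$ uniformly on bounded sets.

*Step 1: the outliers.* We retain $X_1,X_2$, chosen distinct in (a) and non-proportional in (b). We select orthonormal tangent vectors $H,\tilde H$ at $X_1$, and let $\gamma$ be the ray from $X_1$ in direction $H$.

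In (a), we only require that the complete geodesic extending $\gamma$ misses $X_2$.

In (b), a congruence reduces the problem to $X_1=I$. Since $X_2$ is not scalar, a rotation ensures that the first coordinate axis is not invariant under $X_2$. With $E_{ij}$ the matrix units, take

$$H=(E_{11}-E_{pp})/\sqrt2,\qquad\tilde H=(E_{1p}+E_{p1})/\sqrt2.$$

The exponential of their span is a totally geodesic copy of the $2\times2$ positive definite matrices with unit determinant. This is a hyperbolic plane of curvature $-1/2$.

Let the outliers $y_k,y_k'$ lie at distance $k$ from $X_1$ in the directions $\cos(1/k)H\pm\sin(1/k)\tilde H$. Both converge to the endpoint of $\gamma$. However, (4), combined with triangle comparison in (a), gives $d(y_k,y_k')=2k-O(\log k)$.

*Step 2: the limiting objective.* Uniformly for $x$ in bounded sets, we have

$$A_x(y_k,y_k')\to-1,\qquad d(x,X_i)A_x(X_i,y_k)\to b(x)-b(X_i),$$

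and likewise for $y_k'$. Here the product is read as zero if $x=X_i$. The triples that do not contain both outliers contribute $O(k)$ to $F$. Thus (1) and (2) give, uniformly on bounded sets,

$$k^{-2}F(x)\to\Phi(x):=2\sum_{i=1}^g\big[d^2(x,X_i)-\{b(x)-b(X_i)\}^2\big]^{1/2}.$$

It suffices to show that $\Phi$ has no minimizer. Indeed, $\Phi$ attains its minimum on the compact closure of $U$, so some $z$ then satisfies $\Phi(z)<\inf_U\Phi$. For large $k$, this gives $F(z)<\inf_UF$.

*Step 3: monotonicity along rays.* Fix $x$ and put $\beta_i=b(X_i)-b(x)$. Since $b(x_u)=b(x)-u$, we have $\Phi(x_u)=2\sum_i\psi_i(u)^{1/2}$, where

$$\psi_i(u):=d^2(x_u,X_i)-(u+\beta_i)^2.$$

Non-positive curvature makes $\psi_i$ convex. Also $d(x_u,X_i)-u\to\beta_i$, so factoring the difference of squares gives $\psi_i(u)=o(u)$. Hence $\psi_i$ is non-increasing. If $\psi_i''(0)>0$ for some $i$, then this $\psi_i$ is not constant, and $\Phi(x_u)<\Phi(x)$ for large $u$. We show that this happens for $i=1$ or $i=2$.

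In (a), Hessian comparison gives $\psi_i''(0)>0$ unless $X_i$ lies on the complete geodesic extending $(x_u)$. If $X_1$ lies on it, this geodesic extends $\gamma$ and therefore misses $X_2$.

In (b), write $x=TT^\top$ with $T$ upper triangular. The diagonal of $H$ is non-increasing, so $e^{-uH/2}Te^{uH/2}$ converges to an invertible matrix as $u\to\infty$. Thus $Te^{uH}T^\top$ stays at bounded distance from $\gamma(u)=e^{uH}$, and so equals $x_u$. Consequently,

$$d(x_u,X_i)=d(e^{uH},W_i),\qquad W_i:=T^{-1}X_iT^{-\top}.$$

The curvature tensor of $\mathcal P_p$ is parallel, with $R(H,V)V=-\frac14[[H,V],V]$ at $I$ [5, Chapter IV]. Solving the Jacobi equation gives the standard formula

$$\frac12\frac{d^2}{du^2}d^2(e^{uH},e^V)\Big|_{u=0}=\sum_{j,l}(v_j^\top Hv_l)^2\,\varphi\Big(\frac{\mu_j-\mu_l}2\Big).$$

Here $(\mu_j,v_j)$ are orthonormal eigenpairs of $V$, $\varphi(0)=1$, and $\varphi(a)=a\coth a>1$ for $a\neq0$. Since $\|H\|_F=1$, we get $\psi_i''(0)>0$ unless $W_i$ commutes with $H$.

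Suppose both $W_1$ and $W_2$ commute with $H$. Then both preserve the first coordinate axis, which is an eigenspace of $H$. So does $T$, and hence so does $X_2=TW_2W_1^{-1}T^{-1}$. This contradicts the choice in Step 1. ∎

### A.5. Proof of Theorem 4

Multiplying $h_\lambda$ by $2/\sqrt\lambda$ does not affect comparisons of depths. The kernel then equals $N(y_1-x,y_2-x,y_3-x)$, where

$$N(v_1,v_2,v_3)^2:=4\prod_i\|v_i\|^2+\frac4\lambda\det(\langle v_i,v_j\rangle)_{i,j}.$$

We have $2\prod_i\|v_i\|\le N\le\sqrt5\prod_i\|v_i\|$. Moreover, $N^2$ is a positive semidefinite quadratic form in each argument, so $N$ is a seminorm in each argument. For three pairs $\{a_i,b_i\}$, the triangle inequality therefore gives

$$N(b_1-a_1,b_2-a_2,b_3-a_3)\le\sum N(y_1-x,y_2-x,y_3-x),\tag{5}$$

where the sum runs over the eight ways of choosing $y_i$ from the $i$th pair.

*Upper bound.* Let $m=\lceil n/2\rceil$ and put all outliers at a point $y$. Pair each retained observation with its own copy of $y$. Summing (5) over the triples of pairs gives $F(y)\le F(x)$ for all $x$. Thus the sample point $y$ is a deepest object, and it can be chosen arbitrarily far away.

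*Lower bound.* Let $m<n/2$, translate so that $o=0$, and assume $t>3\rho$. Divide the sample into $g\ge3$ groups: the pairs $\{X_j,Y_j\}$, $j\le m$, and $n-2m$ singletons. Let $\sigma_a\ge t-\rho\geq\rho$ be the sum of the distances from $x$ to the members of group $a$. Put

$$E:=e_2(\sigma_1,\dots,\sigma_g),\qquad\Delta_j:=Y_j-X_j,\qquad Q:=\sum_{j<k<l}N(\Delta_j,\Delta_k,\Delta_l).$$

We use the following observation twice. For any set of at least two groups, and any map $a\mapsto a'\ne a$ of that set into itself, $\sum_a\sigma_a\sigma_{a'}$ is at most twice the value of $e_2$ on that set.

For a singleton $i$, let $E_i$ be the part of $E$ not involving $\sigma_i$. Since $\sigma_i\le t+\rho\le2\sigma_a$ for all $a$, the observation gives $E=E_i+\sigma_i\sum_{a\ne i}\sigma_a\le5E_i$.

In $F(x)$, keep only the triples drawn from three different groups. Apply (5) if all three groups are pairs, and the lower bound on $N$ otherwise. A triple of groups contains at most three singletons, so

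$$F(x)\ge Q+\frac23\sum_{i\ \rm singleton}\sigma_iE_i\ge Q+\frac2{15}(n-2m)(t-\rho)E.\tag{6}$$

Next, $\|\Delta_j\|\le\sigma_j$ and $\|Y_j\|\le2\sigma_j$. Replacing $Y_j$ by $\Delta_j$ one argument at a time gives $F_3(0)\le Q+4\sqrt5\,m\rho E$.

The norms within group $a$ sum to at most $3\sigma_a$. Hence $e_2$ of the norms of all $n$ sample points is at most $9E+2\sum_{j\le m}\rho\sigma_j\le13E$, by the observation. The triples containing a retained observation thus contribute at most $13\sqrt5\,g\rho E$ to $F(0)$. Altogether, $F(0)\le Q+30n\rho E$.

If $F(x)\le F(0)$, then (6) yields $t-\rho\le225\,n\rho/(n-2m)$, which proves the claim. ∎

### A.6. Proof of Theorem 5

Assume $\kappa>0$. Let $K_0>8$ be a large absolute constant, put $c_0=1/K_0$ and $K=K_0/\kappa^2$, and let $m\le c_0\kappa^2n=n/K$. Choose $R_0>0$ such that, for each original observation $o$, we have $q_o\ge\kappa^2/2$ on all triples at distance at least $R_0$ from $o$. Let $t>\max\{R_0,K^2\rho\}$.

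Call $Y_j$ *far* if $r_j\ge Kt$, and let $S_2$ be the sum of $r_jr_k$ over the unordered pairs of far outliers. Then

$$e_2(r_1,\dots,r_m)\le S_2+mKtS_1\le S_2+ntS_1.\tag{7}$$

*Triples with two outliers.* Let $Y_j,Y_k$ be far. The identity $s_jA_x(o,Y_j)+r_jA_o(x,Y_j)=t$ and the bound $|s_j-r_j|\le t$ give

$$|A_x(o,Y_j)+A_o(x,Y_j)|\le2/K.$$

By Lemma A.1, both $|A_x(X_i,Y_j)-A_x(o,Y_j)|$ and $|A_x(Y_j,Y_k)-A_o(Y_j,Y_k)|$ are at most $C/K$. The value of $q$ is unchanged when two arguments change sign. Hence, for $K_0$ large,

$$q_x(X_i,Y_j,Y_k)\ge q_o(x,Y_j,Y_k)-C/K\ge\kappa^2/4.$$

It follows that $F_2(x)\ge c\kappa ntS_2$. On the other hand, $F_2(o)\le\sqrt5\,n\rho\,e_2(r_1,\dots,r_m)$.

*Triples of outliers.* Label such a triple so that $r_1\le r_2\le r_3$. We claim that

$$h_4(o;Y_1,Y_2,Y_3)-h_4(x;Y_1,Y_2,Y_3)\le Ctr_2r_3/\kappa.$$

If $r_1\le2t$, the first term alone satisfies this bound. Otherwise, $q_o\ge\kappa^2/2$ and $|q_o-q_x|\le Ct/r_1$ by Lemma A.1, so $\sqrt{q_o}-\sqrt{q_x}\le Ct/(\kappa r_1)$. Also $r_1r_2r_3-s_1s_2s_3\le3tr_2r_3$, and the claim follows from (2).

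Combining these estimates with Lemma A.3 and (7), we obtain

$$F(x)-F(o)\ge c(n^3t^3+n^2t^2S_1+\kappa ntS_2)-C(n\rho+mt/\kappa)(S_2+ntS_1),$$

where $c,C$ do not depend on $K_0$. Since $\kappa\le2$, we have $n\rho+mt/\kappa\le\kappa nt(8/K_0^2+1/K_0)$. Thus $F(x)>F(o)$ if $K_0$ is large enough. ∎

### A.7. Proof of Corollary 6

(i) Scalar multiplication is an isometry, so we may assume $Y\preceq I$ for all $Y\in\mathcal X$. For $Y,Z\in\mathcal X$, we have $Y^{-1/2}ZY^{-1/2}\preceq Y^{-1}$. By monotonicity of ordered eigenvalues, the eigenvalues of $Y^{-1}Z$ exceeding one contribute at most $d^2(I,Y)$ to $d^2(Y,Z)$. By symmetry, the others contribute at most $d^2(I,Z)$. Thus $A_I(Y,Z)\ge0$, and (1) gives $\kappa^2\ge2$.

(ii) Let $o$ be the point mass at the origin, and put $\theta_{ij}=\arccos A_o(y_i,y_j)$. Gluing optimal couplings of $(y_1,y_2)$ and $(y_2,y_3)$ produces three random vectors whose angles in $L_2$ are $\theta_{12}$, $\theta_{23}$ and some $\theta'\ge\theta_{13}$. Hence $\theta_{13}\le\theta_{12}+\theta_{23}$, and the half-sum $\omega$ of the three $\theta_{ij}$ is at most $\pi$. The same holds after relabeling. Therefore

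$$q_o(y_1,y_2,y_3)-4=4\sin\omega\prod_{i<j}\sin(\omega-\theta_{ij})\ge0,$$

and $\kappa^2=4$. In both cases Theorem 5 applies. ∎

### A.8. Proof of Theorem 7

Suppose first that $\kappa=0$. Consider $y=ru$ and $y'=r'u'$, with unit vectors $u,u'$ and $0<r\le r'$. Put $\theta=(r+r'-\|y-y'\|)/r\in[0,2]$. Direct computation gives

$$1+A_0(y,y')=\theta+\frac r{2r'}\theta(2-\theta),\qquad\text{so}\qquad\theta\le1+A_0(y,y')\le2-\tfrac12(2-\theta)^2.$$

The identities $y-y'=r(u-u')-(r'-r)u'$ and $r(u+u')=(r+r')u'+(y-y')$ give $\|u-u'\|\ge2-\theta$ and $\|u+u'\|\ge\theta$. Thus $A_0\to-1$ forces $\|u-u'\|\to2$, and $A_0\to1$ forces $\|u+u'\|\to2$.

Since $\kappa=0$, there is a sequence of triples whose cosines converge to a zero of $q$. After relabeling, the limits for the pairs $(1,2),(1,3),(2,3)$ are $(-1,-1,-1)$ or $(1,1,-1)$. Accordingly, the mutual distances of $u_1,u_2,u_3$, or of $-u_1,u_2,u_3$, all tend to $2$. So $\mathcal X$ is not $P(3)$-convex. With Theorem 5, this proves the first claim.

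Suppose now that $\mathcal X$ is not $P(3)$-convex. Let $t\to\infty$, $L=t^2$ and $\tau=t/L$. Choose unit vectors $u_1,u_2,u_3$ with mutual distances at least $2-1/L$, and put

$$z=-tu_1,\qquad Y_j=z+Lu_j.$$

Then $\|Y_j-Y_k\|=2L+O(1)$ for $j\ne k$. Thus $q_z(Y_1,Y_2,Y_3)=O(\tau^2)$ and $F(z)=O(L^3\tau)$.

On the other hand, $\|Y_1\|=L-t$ and, for $j=2,3$,

$$L+t\ge\|Y_j\|\ge L\|u_j-u_1\|-(L-t)\ge L+t-1.$$

Uniformly for $x$ in a bounded set $U$, Lemma A.1 gives $A_x(Y_2,Y_3)=-1+4\tau+O(\tau^2)$. By (1), $q_x(Y_1,Y_2,Y_3)\ge1-A_x(Y_2,Y_3)^2\ge7\tau$ for large $t$. Hence $\inf_UF\ge L^3\sqrt\tau>F(z)$ for large $t$. ∎
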